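\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{\sigma_{\min}}

\title{A Short Proof of the Error Bounds\\ for Black Box Shift Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Black Box Shift Estimation (BBSE) estimates a shifted label distribution by
inverting the empirical confusion matrix of a fixed predictor. Lipton, Wang and
Smola bounded its error using the matrix Bernstein inequality and a Woodbury
expansion. We give a one-page proof that needs neither. The confusion matrix is
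a probability vector with $k^2$ entries, and a short induction from the scalar
Hoeffding lemma controls it and every other average in the problem. The
sample-size condition is unchanged, the failure probability is smaller, and
soft predictors are covered. We also show that the second published bound needs
a correction: one of its coefficients, printed as $1$, can be any constant
greater than $1$, but not $1$ itself.
\end{abstract}

\section{Introduction}

Suppose that a classifier learns to recognize plant diseases from leaves
photographed in a dry year. The next year is wet, and it reports blight ten
times as often. Blighted leaves look as they always did, but there are more of
them. Since we know how often the classifier confuses one disease with another,
we can solve a linear system for the new prevalences. Both sides of that system,
however, come from finite samples. \emph{How far can its solution be from the
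truth?}

\citet{lipton2018} call this procedure Black Box Shift Estimation (BBSE), and
their Theorem~3 answers the question. Take $k$ classes, $n$ labeled source
examples and $m$ unlabeled target examples. Let $\nu_y$ and $\mu_y$ be the
source and target label distributions, $w$ their entrywise ratio, and $\smin$
the smallest singular value of the confusion matrix.\footnote{The published
statement says ``eigenvalue'', but its proof and appendices use the singular
value. Appendix~\ref{app:discussion} shows that the eigenvalue version is
false.} The theorem asserts that there is a constant $K$ such that, if
$n>80\log(n)\smin^{-2}$, then with probability at least
$1-3kn^{-10}-2km^{-10}$,
\begin{align}
\|\hat w-w\|^2
 &\le \frac{K}{\smin^2}\left(\frac{\|w\|^2\log n}{n}+\frac{k\log m}{m}\right),
 \label{eq:pub1}\\
\|\hat\mu_y-\mu_y\|^2
 &\le \frac{K\|w\|^2\log n}{n}+c\,\|\nu_y\|_\infty^2\|\hat w-w\|^2,
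 \label{eq:pub2}
\end{align}
where the printed coefficient is $c=1$. This note contributes:
\begin{enumerate}
\item A short, self-contained proof of \eqref{eq:pub1}, and of \eqref{eq:pub2}
with $c=3$ (Theorem~\ref{thm:main}).
\item The exact range of valid coefficients: \eqref{eq:pub2} holds for every
$c>1$ and fails for $c=1$ (Proposition~\ref{prop:sharp}).
\end{enumerate}

The argument is simpler than the original in three ways:
(i) it uses no matrix concentration inequality;
(ii) one lemma replaces three separate tail estimates; and
(iii) it never expands the inverse of a perturbed matrix.
Its probabilistic tools are Markov's inequality and the scalar Hoeffding lemma,
whose three-line proof is in Appendix~\ref{app:conc}.

\section{Prior Work}

Adjusting predicted class frequencies by a confusion matrix goes back to
\citet{buck1966}; see also \citet{saerens2002} and \citet{forman2008}. The
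finite-sample analysis of \citet{lipton2018} is the closest work to ours. It
expands the inverse of the empirical confusion matrix by the Woodbury identity
and bounds the perturbation by the matrix Bernstein inequality, whose standard
proof rests on Lieb's concavity theorem \citep{tropp2012}. It treats the two
remaining averages coordinate by coordinate.

Later analyses concern related estimators. \citet{azizzadenesheli2019}
regularize the linear system and so dispense with a minimum sample size.
\citet{garg2020} place BBSE and maximum likelihood in one framework and analyze
the latter. \citet{dussap2023} bound the error of a family of estimators that
includes BBSE constrained to the simplex. Their bound involves an eigenvalue of
an \emph{empirical} Gram matrix, so passing to $\smin$ would still require
controlling a random matrix. \citet{li2026} build confidence regions for $w$
from entrywise intervals. Both \citet{azizzadenesheli2019} and
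\citet{dussap2023} already remove the factor $k$ from the target-sample term
for their estimators. Our proof removes it too, and we claim no priority for
that improvement.

Our ingredients also have precedents. Dimension-free tail bounds for vector
averages follow from \citet{pinelis1994}, or from the bounded differences
inequality of \citet{mcdiarmid1989}. Applying such bounds to operators through
the Hilbert--Schmidt norm is familiar from kernel methods \citep{rosasco2010}.
We prove the case we need directly, by a recursion on the exponential moment of
a squared norm. \citet{harvey2019} use a recursion of this kind to analyze
stochastic gradient descent. Our linear algebra is the textbook residual bound
for a perturbed system \citep[Chapter~7]{higham2002}. What we add is the
observation that these elementary steps give the whole theorem, including its
original threshold on $n$.

\section{Problem setup}

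Let $P$ (source) and $Q$ (target) be distributions of a pair
$(x,y)\in\mathcal X\times\{1,\dots,k\}$, with label probabilities $p(j)$ and
$q(j)$. We observe iid pairs $(x_1,y_1),\dots,(x_n,y_n)$ from $P$ and iid
features $x_1',\dots,x_m'$ from $Q$.

A \emph{probability vector} has nonnegative entries that sum to one. The
predictor $f$ is a fixed measurable map from $\mathcal X$ to probability vectors
in $\R^k$. A hard classifier, as in the published theorem, is the special case
in which $f(x)$ is always one of the standard basis vectors $e_1,\dots,e_k$.
Define three means and their sample versions:
\begin{align*}
C&=\E_P[f(x)e_y^\top], & \nu_y&=\E_P[e_y], & \mu_{\hat y}&=\E_Q[f(x)],\\
\hat C&=\frac1n\sum_{i=1}^n f(x_i)e_{y_i}^\top, &
\hat\nu_y&=\frac1n\sum_{i=1}^n e_{y_i}, &
\hat\mu_{\hat y}&=\frac1m\sum_{i=1}^m f(x_i').
\end{align*}
We keep the assumptions of \citet{lipton2018}.
\begin{itemize}
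\item[A.1] The conditional law of $x$ given $y$ is the same under $P$ and $Q$.
\item[A.2] If $q(j)>0$, then $p(j)>0$.
\item[A.3] The confusion matrix $C$ is invertible.
\end{itemize}
The unknowns are the weights $w_j=q(j)/p(j)$ and the target label distribution
$\mu_y=\diag(\nu_y)w$. BBSE estimates them by
\[
\hat w=\hat C^{-1}\hat\mu_{\hat y},\qquad \hat\mu_y=\diag(\hat\nu_y)\hat w .
\]

Throughout, $\|\cdot\|$ is the Euclidean norm of the list of entries. For a
matrix $M$ this is the Frobenius norm, and $\|Mz\|\le\|M\|\|z\|$ by
Cauchy--Schwarz. Write $\smin=\min_{\|z\|=1}\|Cz\|$. Column $j$ of $C$ is
nonnegative and sums to $p(j)$, so
\begin{equation}\label{eq:sigma}
0<\smin\le\|Ce_j\|\le p(j)\le\|\nu_y\|_\infty .
\end{equation}
In particular, $w$ is well defined. Finally, set
\[
\eps_N=\sqrt{20\log(N)/N}.
\]
The condition $n>80\log(n)\smin^{-2}$ says exactly that $\eps_n<\smin/2$.

\section{Main results}

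Each of $\hat C$, $\hat\nu_y$ and $\hat\mu_{\hat y}$ is an average of iid
probability vectors, once we read $f(x_i)e_{y_i}^\top$ as a list of $k^2$
numbers. One lemma therefore serves for all three.

\begin{lemma}\label{lem:average}
Let $u_1,\dots,u_N$ be iid random probability vectors of any finite length, with
mean $u$ and average $\hat u$. Then $\P(\|\hat u-u\|>\eps_N)\le N^{-10}$.
\end{lemma}

\begin{proof}
We may assume $N\ge2$. Put $z_j=u_j-u$ and $S_j=z_1+\dots+z_j$. Since
$\langle u_j,u\rangle\ge0$, we have $\|z_j\|^2\le\|u_j\|^2+\|u\|^2\le2$.

For a fixed vector $s$, the number $\langle s,u_j\rangle$ lies between the
smallest and largest entries of $s$, which differ by at most $\sqrt2\|s\|$.
Hoeffding's lemma (Lemma~\ref{lem:hoeffding}) thus gives
$\E e^{2\langle s,z_j\rangle/j}\le e^{\|s\|^2/j^2}$. Expanding the square, we get
for $j\ge2$
\[
\E\exp\frac{\|s+z_j\|^2}{j}
\le\exp\left(\frac2j+\frac{\|s\|^2}{j}+\frac{\|s\|^2}{j^2}\right)
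\le e^{2/j}\exp\frac{\|s\|^2}{j-1}.
\]
Apply this with $s=S_{j-1}$, which is independent of $z_j$. Starting from
$e^{\|S_1\|^2}\le e^2$, induction yields
\[
\E e^{\|S_N\|^2/N}\le e^{2(1+1/2+\dots+1/N)}\le e^2N^2 .
\]
Since $\|S_N\|^2/N=N\|\hat u-u\|^2$, Markov's inequality bounds the probability
in question by $e^2N^2\cdot N^{-20}\le N^{-10}$.
\end{proof}

\begin{theorem}[Error bounds]\label{thm:main}
Assume A.1--A.3 and $n>80\log(n)\smin^{-2}$. With probability at least
$1-2n^{-10}-m^{-10}$, the matrix $\hat C$ is invertible and
\begin{align}
\|\hat w-w\|^2
 &\le\frac{160}{\smin^2}\left(\frac{\|w\|^2\log n}{n}+\frac{\log m}{m}\right),
 \label{eq:main1}\\
\|\hat\mu_y-\mu_y\|^2
 &\le\frac{80\|w\|^2\log n}{n}+3\|\nu_y\|_\infty^2\|\hat w-w\|^2 .
 \label{eq:main2}
\end{align}
\end{theorem}

This implies \eqref{eq:pub1} and \eqref{eq:pub2} with $K=160$ and $c=3$. The
number of classes no longer appears explicitly in the bounds or in the failure
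probability.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:average} and a union bound, with the stated probability,
\begin{equation}\label{eq:event}
\|\hat C-C\|\le\eps_n,\qquad
\|\hat\nu_y-\nu_y\|\le\eps_n,\qquad
\|\hat\mu_{\hat y}-\mu_{\hat y}\|\le\eps_m .
\end{equation}
We work on this event.

\medskip\noindent\textbf{Error of $\hat w$.}
For every $z$ we have $\|\hat Cz\|\ge\|Cz\|-\eps_n\|z\|\ge\frac12\smin\|z\|$, so
$\hat C$ is invertible. By A.1,
$Cw=\sum_j q(j)\,\E_P[f(x)\mid y=j]=\mu_{\hat y}$, and hence
\[
\hat C(\hat w-w)=(C-\hat C)w+(\hat\mu_{\hat y}-\mu_{\hat y}).
\]
Taking norms,
\begin{equation}\label{eq:w}
\tfrac12\smin\|\hat w-w\|\le\eps_n\|w\|+\eps_m .
\end{equation}
Squaring with $(a+b)^2\le2a^2+2b^2$ gives \eqref{eq:main1}.

\medskip\noindent\textbf{Error of $\hat\mu_y$.}
From $\hat\mu_y-\mu_y=\diag(\hat\nu_y-\nu_y)w+\diag(\hat\nu_y)(\hat w-w)$ we get
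\begin{equation}\label{eq:mu}
\|\hat\mu_y-\mu_y\|\le\eps_n\|w\|+\|\hat\nu_y\|_\infty\|\hat w-w\| .
\end{equation}
By \eqref{eq:sigma},
$\|\hat\nu_y\|_\infty\le\|\nu_y\|_\infty+\eps_n\le\frac32\|\nu_y\|_\infty$.
Squaring with $(a+b)^2\le4a^2+\frac43b^2$ gives \eqref{eq:main2}.
\end{proof}

\section{Discussion}

\paragraph{Why no matrix inequality is needed}
Replacing the operator norm by the Frobenius norm often costs a factor of the
dimension. Here the $k^2$ entries of each summand share one unit of mass, so
their variances sum to at most $1$, and $\E\|\hat C-C\|^2\le1/n$ for every $k$.
Indeed, \eqref{eq:event} bounds the Frobenius norm by the same $\eps_n$ that the
original proof uses for the operator norm.

\paragraph{The coefficient in the second bound}
The factor $3$ in \eqref{eq:main2} does not affect the rate for $\hat\mu_y$,
since it merges into the constant once we substitute \eqref{eq:main1}. Still,
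one may ask whether the printed value $c=1$ is attainable. It arises in the
last step of the original proof, which squares a sum without its cross terms.
The answer is as follows.

\begin{proposition}[Sharp coefficient]\label{prop:sharp}
Consider the assertion that, under A.1--A.3 and $n>80\log(n)\smin^{-2}$, both
\eqref{eq:pub1} and \eqref{eq:pub2} hold with probability at least
$1-3kn^{-10}-2km^{-10}$.
\begin{enumerate}
\item[(i)] For every $c>1$ it is true, with $K$ depending only on $c$.
\item[(ii)] For $c=1$ it is false, even if $K$ may depend on $P$, $Q$ and $f$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:proofs}. Part (i) adds a scalar Chernoff bound
to \eqref{eq:mu}, and part (ii) uses a perfect classifier on two balanced
classes. Theorem~\ref{thm:main} relies on neither part.

\appendix

\section{Additional discussion}\label{app:discussion}

\paragraph{Could $\smin$ be the smallest eigenvalue?}
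Not with a universal constant $K$. Fix $m\ge2$ and put $t=1/m$. Take $P=Q$, so
that $w=(1,1)$, with independent source and target samples and a hard classifier
whose confusion matrix is
\[
C=\begin{pmatrix}t&1-2t\\0&t\end{pmatrix}.
\]
Both eigenvalues equal $t$. With probability $(1-t)^m\ge1/4$, every target
example is predicted to be in class $1$. On that event, as $n\to\infty$, almost
surely $\hat w\to C^{-1}e_1=(m,0)$, so $\|\hat w-w\|^2\to(m-1)^2+1$. With $t$ in
place of $\smin$, the right side of \eqref{eq:pub1} tends to $2Km\log m$. For
large $m$ this is smaller. The bound then fails with limiting probability at
least $1/4$, whereas the permitted failure probability tends to $4m^{-10}$.

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}(i)]
The assertion is vacuous for $n=1$, so let $n\ge2$. Write $v=\|\nu_y\|_\infty$,
$D=\|\hat w-w\|$ and $\theta=\sqrt{\eps_n}$. By \eqref{eq:sigma}, $v>2\eps_n$
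and $\theta<1$. For each class $j$ and each $\lambda\in[0,1]$,
\[
\E_P\,e^{\lambda\mathbf 1\{y=j\}}=1+p(j)(e^\lambda-1)\le e^{v(\lambda+\lambda^2)} .
\]
Markov's inequality with $\lambda=\theta/2$ gives
\[
\P\big([\hat\nu_y]_j>(1+\theta)v\big)
\le e^{-nv\theta^2/4}\le e^{-n\eps_n^2/2}=n^{-10}.
\]
So \eqref{eq:event} and $\|\hat\nu_y\|_\infty\le(1+\theta)v$ hold together
outside an event of probability at most $(k+2)n^{-10}+m^{-10}$, which is within
the allowance. Assume that they hold, and choose $\eta\in(0,1]$ with
$(1+\eta)^3\le c$. We claim that
\begin{equation}\label{eq:eta}
\|\hat\mu_y-\mu_y\|\le5\eta^{-2}\eps_n\|w\|+(1+\eta)vD .
\end{equation}
If $\theta\le\eta$, this is immediate from \eqref{eq:mu}. If $\theta>\eta$, then
$\smin>2\eps_n>2\eta^2$. Since $\eps_m\le\sqrt{20/e}<3$ and
$\|w\|\ge\sum_jp(j)w_j=1$, inequality \eqref{eq:w} gives
$D\le\|w\|+3\eta^{-2}\le4\eta^{-2}\|w\|$. Now \eqref{eq:eta} follows from
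\eqref{eq:mu} and $\|\hat\nu_y\|_\infty\le v+\eps_n$.

Squaring \eqref{eq:eta} with $(a+b)^2\le(2/\eta)a^2+(1+\eta)b^2$ proves
\eqref{eq:pub2} with $K=1000\eta^{-5}$. By \eqref{eq:main1}, the same $K$ serves
for \eqref{eq:pub1}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}(ii)]
Let $P=Q$, with $y$ uniform on $\{1,2\}$, $x=y$ and $f(x)=e_x$. Then $w=(1,1)$
and $\smin=\|\nu_y\|_\infty=1/2$. Draw the two samples independently, with
$n=m^2$ and $m\to\infty$. Write
\[
\hat\nu_y=(\tfrac12+a,\tfrac12-a),\qquad
\hat\mu_{\hat y}=(\tfrac12+b,\tfrac12-b).
\]
By the central limit theorem, the probability of the event
$\{1\le2\sqrt n\,a\le2,\ 2\sqrt m\,b\ge1\}$ has a positive limit. On this event,
for $n>4$, the matrix $\hat C=\diag(\hat\nu_y)$ is invertible and
$\hat\mu_y=\hat\mu_{\hat y}$. Using $|b|\le1/2$, we find
\begin{align*}
\|\hat\mu_y-\mu_y\|^2-\|\nu_y\|_\infty^2\|\hat w-w\|^2
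&=2b^2-(b-a)^2\left(\frac1{(1+2a)^2}+\frac1{(1-2a)^2}\right)\\
&=4ab+O(a^2)\;\ge\;n^{-3/4}-O(1/n),
\end{align*}
with absolute implied constants. For any fixed $K$, this eventually exceeds
$K\|w\|^2\log(n)/n=2K\log(n)/n$. Hence \eqref{eq:pub2} with $c=1$ fails with
probability bounded away from zero, whereas the permitted failure probability
tends to zero.
\end{proof}

\section{Concentration inequalities}\label{app:conc}

We include the standard proof of the one classical lemma used above.

\begin{lemma}[\citealp{hoeffding1963}]\label{lem:hoeffding}
If a real random variable $\xi$ has mean zero and takes values in an interval of
length $L$, then $\E e^\xi\le e^{L^2/8}$.
\end{lemma}

\begin{proof}
Let $\psi(t)=\log\E e^{t\xi}$, so that $\psi(0)=\psi'(0)=0$. Then $\psi''(t)$ is
the variance of $\xi$ under the law reweighted by $e^{t\xi-\psi(t)}$. This is at
most $L^2/4$, because $\xi$ stays within $L/2$ of the midpoint of the interval.
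Taylor's theorem gives $\psi(1)\le L^2/8$.
\end{proof}

\end{document}
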